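\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\OPT}{\textup{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{A Direct Product Theorem for Variable Branching\\ on Extended Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Dubey, Molinaro and Shah showed that every binary program has an extended formulation, possibly of exponential size, that is solved by a branch-and-bound tree of linear size. We study what branching can achieve when the formulation must be small. The formulation is linear or semidefinite and is fixed before the objective. The tree may depend arbitrarily on the objective, and it branches on original or auxiliary variables.

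Our main result holds for every set $X$ of $0/1$ points. Either $X$ has a small relaxation with normalized error $\eps$, or every small formulation of $X^k$ with $p$ branching variables needs $2^{\Omega(\eps^2k/\log p)}$ leaves, for some objective, to reach error $\eps/8$ per copy. Consequently, for every problem closed under disjoint unions and every $\delta>0$, polynomial-size formulations with trees of size $2^{n^{1-\delta}}$ have the same approximation threshold as polynomial-size relaxations with no branching. For perfect matching on $n$ vertices we prove a sharper trade-off: formulations of size $m\le 2^{cn}$, for a constant $c>0$, need $2^{\Omega(n/(\log m\log p))}$ leaves in the worst case. For polynomial $p$, this is tight at both ends up to a factor $O(\log^2 n)$ in the exponent. The semidefinite case of the matching bound uses a recent preprint on positive semidefinite rank.
\end{abstract}

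\section{Introduction}\label{sec:intro}

Branch-and-bound~\cite{LD} certifies a bound on the optimal value of an integer program by splitting the ranges of its variables until the relaxation of every piece satisfies the bound. The number of pieces is governed by two choices:
\begin{itemize}
\item the variable that is branched on at each node, and
\item the formulation, which determines the relaxations and the variables available for branching.
\end{itemize}

\paragraph{Choosing the branching variables.}
Dey, Dubey, Molinaro and Shah~\cite{DDMS} compared full strong-branching with the smallest possible tree. On their test problems the average sizes were within a factor of two, which leaves limited room for better rules. For a given formulation, even the smallest tree can be exponentially large~\cite{Jer,DDM}. The simplest example is vertex cover on $k$ disjoint triangles, where the edge formulation needs $2^k$ leaves~\cite{BCDJ}. Gl\"aser and Pfetsch~\cite{GP} and Cheng and Basu~\cite[Lemma 3.2]{CB} prove such bounds for other products of small instances.

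\paragraph{Choosing the formulation.}
These lower bounds can disappear after reformulation. One extra inequality per triangle solves the last example at the root. Lot-sizing needs exponential trees in its standard formulation~\cite{DS}, although it has a compact exact one.

Auxiliary integer variables can help even when they leave the relaxation unchanged~\cite{DGH}. The most striking result of this kind is Proposition 2 of~\cite{DDMS}, which uses a construction of Bodur, Dash and G\"unl\"uk~\cite{BDG}. It states that \emph{every} program with $d$ binary variables has a formulation with $2d$ binary variables that is solved by a tree with at most $4d+1$ nodes. This formulation does not depend on the objective, but it may have exponentially many inequalities.

\paragraph{Lower bounds for all formulations.}
Without branching, the limits of reformulation are the subject of extension complexity. Strong lower bounds are known for exact linear formulations~\cite{FMPTW,Rot}, for approximate ones~\cite{BFPS,BP,CLRS}, and for semidefinite ones~\cite{LRS,OAI}. They do not directly bound tree size. If one tree served all objectives, the convex hull of its leaves would be an extended formulation. A solver, however, builds a different tree for each objective.

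The closest earlier work is that of Cevallos, Weltge and Zenklusen~\cite{CWZ}, who improve on~\cite{HWZ}. They convert a mixed-integer formulation with $m$ inequalities and $p$ integer variables into a linear relaxation with error $\eps$ and size $m(1+p/\eps)^{O(p)}$. It follows that small formulations of matching on $n$ vertices need $\Omega(n/\log n)$ integer variables. The conversion takes no account of tree size, and it gives no lower bound for matching once $p\ge n$.

\subsection{Our contributions}

Proposition 2 of~\cite{DDMS} raises two questions:
\begin{itemize}
\item Which problems have a formulation that is small and also admits small trees?
\item If both cannot be small, how does one size trade against the other?
\end{itemize}
We address them for linear and semidefinite formulations that are fixed before the objective, and for trees that branch on variables of the formulation. Our bounds concern the smallest tree, so they apply to every variable selection rule.

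\begin{itemize}
\item A direct product theorem (Theorem~\ref{thm:main}). The example of disjoint triangles has a general version that survives reformulation. If a $0/1$ set $X$ has no small accurate relaxation, then every small formulation of $X^k$ with $p$ branching variables needs trees of size exponential in $k/\log p$. Nothing is assumed about the structure of $X$, and the formulation may couple the $k$ copies in any way.

\item Subexponential branching does not move approximation thresholds (Theorem~\ref{thm:ratio}). For problems closed under disjoint unions, any ratio certified by polynomial-size formulations with $2^{n^{1-\delta}}$ leaves is approached by polynomial-size relaxations alone. The converse is trivial, so this answers the first question for approximate solution of these problems. It also turns superpolynomial lower bounds for approximate relaxations into nearly exponential lower bounds for trees.

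\item A trade-off for matching and the traveling salesman problem (Theorem~\ref{thm:matching} and Corollary~\ref{cor:tsp}). With polynomially many branching variables, a formulation of size $m$ that solves every objective with $S$ leaves satisfies $\log (2m)\log (2S)=\Omega(n/\log n)$. For matching, this is nearly tight at both ends. The semidefinite case uses the preprint~\cite{OAI}.
\end{itemize}

Several steps adapt ideas from other areas. Lemma~\ref{lem:boxes} is in the spirit of the large-rectangle argument of Impagliazzo and Williams~\cite{IW}. Proposition~\ref{prop:product} uses the chain rule for relative entropy as in Marton~\cite{Mar}. Lemma~\ref{lem:minimax} follows the minimax proof of the hard-core lemma~\cite{Imp}. Fourier level inequalities, which we use in Lemma~\ref{lem:pair}, were applied to cuts and random matchings by Gavinsky et al.~\cite{GKKRW}.

Section~\ref{sec:main} states the results. Section~\ref{sec:product} reduces tree-size bounds for $X^k$ to an inequality about a single copy of $X$. Section~\ref{sec:general} proves this inequality in general, and Section~\ref{sec:matching} proves a sharper version for matching.

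\section{Main results}\label{sec:main}

\subsection{Formulations and trees}

A set $R\subseteq\R^d$ has \emph{size} at most $m$ if
$$R=\{z:\ \exists w \text{ with } \mathcal A(z,w)\succeq 0,\ \mathcal B(z,w)=0\},$$
where $\mathcal A,\mathcal B$ are affine maps and the values of $\mathcal A$ are symmetric $m\times m$ matrices. This is the \emph{semidefinite model}. In the \emph{linear model} the matrices are diagonal, so $m$ counts linear inequalities. Unless stated otherwise, each result holds in each model separately.

Affine images and linear equations do not increase size. Sizes add when systems of constraints are combined, and one more linear inequality costs $1$.

\begin{definition}[Formulation]\label{def:form}
An \emph{$(m,p)$-formulation} of $X\subseteq\{0,1\}^d$ consists of a map $y:X\to\R^p$ and, for each closed axis-parallel box $B\subseteq\R^p$ (possibly unbounded or empty), a set $R(B)\subseteq[0,1]^d$ of size at most $m$, such that
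\begin{enumerate}
\item if $x\in X$ and $y(x)\in B$, then $x\in R(B)$;
\item if $B\subseteq B'$, then $R(B)\subseteq R(B')$.
\end{enumerate}
\end{definition}

The main example is a mixed-integer program with $m_0$ inequalities, integer variables $y\in\mathbb Z^p$ and any number of continuous variables. The vector $y$ may include the original variables. We let $y(x)$ be the integer part of some feasible extension of $x$. We let $R(B)$ be the projection of the relaxation with the bounds $y\in B$ and $0\le x\le 1$. Then $m\le m_0+2p+2d$. The definition also covers spatial branching with relaxations that tighten as the box shrinks.

\begin{definition}[Tree]
A \emph{tree} is a finite binary tree of boxes with root $\R^p$. An internal node $B$ has children $B\cap\{y_i\le s\}$ and $B\cap\{y_i\ge s'\}$, for some $i$ and $s\le s'$, which together contain all points $y(x)\in B$. The tree \emph{proves} a linear inequality if the inequality holds on $R(B)$ for every leaf $B$.
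\end{definition}

A branch-and-bound run that maximizes $c^\top x$ yields a tree that proves $c^\top x\le\OPT$, whatever its rules for selecting nodes and variables. As in~\cite{DDMS}, a tree may branch on variables that are already integral.

\begin{observation}\label{obs:restrict}
Let $\mathcal L$ be an affine subspace, $\pi$ a coordinate projection, and $Y\subseteq\pi(X\cap\mathcal L)$. An $(m,p)$-formulation of $X$ gives one of $Y$: choose a preimage of each point of $Y$, and use the sets $\pi(R(B)\cap\mathcal L)$. If $g=g'\circ\pi$ on $\mathcal L$, then a tree proving $g\le0$ for $X$ proves $g'\le 0$ for $Y$.
\end{observation}

\subsection{A direct product theorem}

We describe a target inequality by an affine function $f$ that measures its violation. The typical case is $f(z)=c^\top z-\max_{x\in X}c^\top x$ with $\|c\|_1\le1$. Points of $\R^{dk}$ are written as $(z^1,\dots,z^k)$.

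\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $X\subseteq\{0,1\}^d$ be nonempty, let $F$ be a nonempty set of affine functions with $|f|\le1$ on $[0,1]^d$, and let $\eps\in(0,1]$ and $m\ge1$. Then at least one of these statements is true.
\begin{enumerate}
\item[(a)] There is a set $R$ with $X\subseteq R\subseteq[0,1]^d$, of size at most $Cd(m+d)/\eps^3$, on which $f\le\eps$ for all $f\in F$.
\item[(b)] There is a distribution $\nu$ on $F$ with the following property. Take any $k,p\ge1$ and any $(m,p)$-formulation of $X^k$, and draw $f_1,\dots,f_k$ independently from $\nu$. With probability at least $1-e^{-\eps^2k/64}$, every tree that proves $\sum_{j}f_j(z^j)\le\eps k/8$ has at least
$$2^{\eps^2k/(128\ln (4p))}\quad\text{leaves.}$$
\end{enumerate}
\end{theorem}

In case (a), the relaxation $R^k$ proves $\sum_j f_j(z^j)\le\eps k$ at the root. So, up to a polynomial factor in size and a factor $8$ in the error, trees below the bound in (b) achieve nothing on $X^k$ that cannot be achieved without branching. In case (b), one distribution is hard for all formulations of size $m$.

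\subsection{Subexponential branching does not move approximation thresholds}

A \emph{problem} is a family $\cX$ of nonempty sets $X\subseteq\{0,1\}^d$, over which objectives $c\ge0$ are all maximized or all minimized. Each $X$ has an \emph{order} $n\ge2$, such as the number of vertices, and $d\le n^{O(1)}$.

The problem is \emph{closed under disjoint unions} if, for every $X\in\cX$ of order $n$ and every $k$, the set $X^k$ is a coordinate projection of a member of order $nk$. Examples are the vertex covers, stable sets or dominating sets of graphs, and the cuts or matchings of complete graphs.

A tree or a relaxation \emph{certifies ratio} $\alpha\ge1$ for $c$ if it proves $c^\top z\le\alpha\,\OPT(c)$ in the maximization case, or $c^\top z\ge\OPT(c)/\alpha$ in the minimization case.

\begin{theorem}\label{thm:ratio}
Let $\cX$ be closed under disjoint unions, and fix $\alpha\ge1$ and $\delta\in(0,1)$. Suppose that every member of sufficiently large order $n$ has a formulation with $m,p\le n^{O(1)}$ in which, for every $c\ge0$, some tree with at most $2^{n^{1-\delta}}$ leaves certifies ratio $\alpha$. Then for every $\eta\in(0,1)$, every member of order $n$ has a relaxation of size $(n/\eta)^{O(1)}$ that certifies ratio $(1+\eta)\alpha$ for all $c\ge0$.
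\end{theorem}

For $\alpha=1$, the conclusion is a fully polynomial-size relaxation scheme in the sense of~\cite{BP}. For larger $\alpha$ we can use known integrality gaps. Linear relaxations of polynomial size cannot certify any fixed ratio below $2$ for weighted vertex cover, even if they depend on the graph~\cite{BFPS}. The same is true for max-cut~\cite{CLRS}. Theorem~\ref{thm:ratio} therefore gives the following.

\begin{corollary}\label{cor:vc}
Fix $\alpha<2$ and $\delta\in(0,1)$, and consider linear formulations of vertex cover, or of max-cut, with $m,p\le n^{O(1)}$. For infinitely many $n$ there is a weighted instance on $n$ vertices for which every tree certifying ratio $\alpha$ has more than $2^{n^{1-\delta}}$ leaves.
\end{corollary}

For both problems, the standard formulation certifies ratio $2$ at the root and ratio $1$ with $2^n$ leaves. Hence Theorem~\ref{thm:ratio} fails for $\delta=0$. Also, for every $\beta>0$, linear relaxations of size $2^{n^\beta}$ do beat ratio $2$ for max-cut~\cite{HST}. A subexponential budget can thus improve the ratio when spent on the relaxation, but not when spent on the tree.

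Theorems~\ref{thm:main} and~\ref{thm:ratio} are proved in Section~\ref{sec:general}.

\subsection{A trade-off for matching}

For matching, the normalized error $\eps$ of small relaxations tends to zero, and the factor $\eps^2$ in Theorem~\ref{thm:main} is costly. A separate argument removes it. It uses the following known bound. Here $E[U]$ is the set of edges inside $U$, $\partial U$ is the set of edges with exactly one end in $U$, and
$$f_U(z):=2z(E[U])-|U|+1 .$$
A perfect matching $M$ has $f_U(M)=1-|M\cap\partial U|$.

\begin{fact}\label{fact:matching}
There is $c_0>0$ such that the following holds for all large even $N$. If $R\subseteq[0,1]^{E(K_N)}$ contains all perfect matchings and $f_U\le\frac12$ on $R$ for all odd sets $U$, then $R$ has size at least $2^{c_0N}$.
\end{fact}

In the linear model this is Theorem 3.1 of Braun and Pokutta~\cite{BP}, which builds on Rothvo\ss~\cite{Rot}. For the semidefinite model, the preprint~\cite{OAI} proves that for each fixed $0<\rho<1$, the matrix with entries $|M\cap\partial U|-1+\rho$ has positive semidefinite rank $2^{\Omega(N)}$. Fact~\ref{fact:matching} follows by taking $\rho=\frac12$ and applying the factorization theorem~\cite{FMPTW,GPT}. This is our only use of~\cite{OAI}.

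\begin{theorem}\label{thm:matching}
There is $c>0$ such that the following holds for even $n$, $2\le m\le2^{cn}$ and $p\ge2$. For every $(m,p)$-formulation of the perfect matchings of $K_n$, there is a subgraph $G$, a disjoint union of odd cliques with $O(\log m)$ vertices each, such that every tree that certifies ratio $1+c/\log m$ for maximizing $x(E(G))$ has at least
$$2^{cn/(\log m\,\log p)}\quad\text{leaves.}$$
\end{theorem}

\begin{corollary}\label{cor:tsp}
Let $n$ be even and $m,p\ge 1$. Consider an $(m,p)$-formulation of the perfect matchings of $K_n$, or of the Hamiltonian cycles of $K_{3n}$. If every linear objective is solved by a tree with at most $S$ leaves, then
$$\log(2m)\,\log(2p)\,\log(2S)=\Omega(n).$$
\end{corollary}

Suppose that $p$ is polynomial. Then polynomial-size formulations need $2^{\Omega(n/\log^2n)}$ leaves, and polynomial-size trees need formulations of size $2^{\Omega(n/\log^2n)}$. In particular, the formulation in Proposition 2 of~\cite{DDMS} has no compact substitute, even for a problem solvable in polynomial time.

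\begin{remark}
For matching, both exponents are tight up to the factor $\log^2n$. Edmonds' description~\cite{Edm} has $m=2^{O(n)}$ and $S=1$. At the other end, add binary variables $y_v$ and the constraints $x_{uv}\le y_u+y_v$ and $x_{uv}\le2-y_u-y_v$ to the degree formulation. Fixing $y$ leaves a bipartite matching problem, so $m=O(n^2)$ and $S\le2^n$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:matching} cannot be extended to unrestricted general disjunctions, or to unrestricted cuts generated after the objective is known. An optimal dual solution uses $O(n^2)$ odd-set inequalities, and each follows from one disjunction on $x(E[U])$ with an infeasible side. Our model also excludes solvers that inspect the objective and split the instance into components.
\end{remark}

Theorem~\ref{thm:matching} and Corollary~\ref{cor:tsp} are proved in Section~\ref{sec:matching}.

\section{Analysis of Branch-and-Bound on Products}\label{sec:product}

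The argument has two steps. First, we find a short list of relaxations, each containing many solutions, such that every inequality proved by a small tree holds on one of them. Second, we show that a small relaxation containing many solutions of $X^k$ satisfies very few target inequalities.

\subsection{From trees to a short list of relaxations}

We route each solution $x$ down a tree by sending it to the child $\{y_i\le s\}$ if $y_i(x)\le s$, and to the other child otherwise. It reaches one leaf, and that leaf contains $y(x)$.

\begin{lemma}\label{lem:boxes}
Fix an $(m,p)$-formulation of a set $Y$ with $p\ge1$, a distribution $\mu$ on $Y$, and an integer $r\ge0$. There is a list of at most $(4p)^r$ subsets of $Y$, each of measure at least $(4p)^{-r}$, with the following property. For every tree with fewer than $2^{r+1}$ leaves, all points of some set on the list reach the same leaf.
\end{lemma}

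\begin{proof}
For $A\subseteq Y$ of positive measure, let $\mu_A$ be the conditional distribution. For each $i$, let $a_i$ be the smallest number with $\mu_A(y_i\le a_i)\ge\frac1{4p}$, and let $b_i$ be the largest number with $\mu_A(y_i\ge b_i)\ge\frac1{4p}$. The set
$$A^\circ=\{x\in A:\ a_i\le y_i(x)\le b_i\text{ for all }i\}$$
has $\mu_A(A^\circ)\ge\frac12$. Let $q_i$ be a median of $y_i$ under $\mu_{A^\circ}$. The \emph{successors} of $A$ are the $4p$ sets
$$A\cap\{y_i\le a_i\},\qquad A\cap\{y_i\ge b_i\},\qquad A^\circ\cap\{y_i\le q_i\},\qquad A^\circ\cap\{y_i\ge q_i\}.$$
Each has $\mu_A$-measure at least $\frac1{4p}$, and none depends on a tree.

We claim that if the points of $A$ reach $\ell\ge2$ leaves of a tree, then the points of some successor reach at most $\ell/2$ leaves. Let $v$ be a deepest node whose subtree contains more than $\ell/2$ of these leaves. Then $v$ is internal. At most $\ell/2$ of the leaves lie below each child of $v$, and fewer than $\ell/2$ lie outside the subtree of $v$.

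Suppose that some $x\in A^\circ$ does not reach $v$. Then $x$ fails a test on the path to $v$. If the path requires $y_i\le s$, then $b_i\ge y_i(x)>s$, and no point of $A\cap\{y_i\ge b_i\}$ reaches $v$. If the path requires $y_i>s$, then $a_i\le y_i(x)\le s$, and no point of $A\cap\{y_i\le a_i\}$ reaches $v$. The claim holds in both cases.

Otherwise all of $A^\circ$ reaches $v$. Let $y_i\le s$ be the test at $v$. If $q_i\le s$, then all of $A^\circ\cap\{y_i\le q_i\}$ goes to one child. If $q_i>s$, then all of $A^\circ\cap\{y_i\ge q_i\}$ goes to the other. This proves the claim.

The list consists of all sets obtained from $Y$ by taking a successor $r$ times.
\end{proof}

\subsection{From one copy to many}

A \emph{penalty of size at most $m$} is a function
$$h(z)=\sup\{t:(z,t)\in K\},$$
where $K\subseteq[0,1]^d\times\R$ is nonempty, bounded and of size at most $m$. We set $\sup\emptyset=-\infty$. For an affine function $f$, put
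$$h^*(f)=\sup_z\,\big(h(z)+f(z)\big),$$
which is finite. Adding a constant to $h$ adds the same constant to $h^*$. A penalty will record how the value of a relaxation on the other copies depends on the point chosen in one copy. We write $\KL$ for relative entropy, with natural logarithms.

\begin{definition}\label{def:hard}
Let $\mu$ be a distribution on $X$, let $\nu$ be a finitely supported distribution on affine functions, and let $\gamma,L>0$. The pair $(\mu,\nu)$ is \emph{$(\gamma,L)$-hard for size $m$} if
\begin{equation}\label{eq:hard}
\E_{f\sim\nu'}\,h^*(f)-\E_{x\sim\mu'}\,h(x)\ \ge\ \gamma-L\big(\KL(\mu'\|\mu)+\KL(\nu'\|\nu)\big)
\end{equation}
for all penalties $h$ of size at most $m$ and all distributions $\mu',\nu'$ on the supports of $\mu,\nu$.
\end{definition}

\begin{proposition}\label{prop:product}
Let $(\mu,\nu)$ be $(\gamma,L)$-hard for size $m$, and let $R\subseteq[0,1]^{dk}$ have size at most $m$. Let $F_R$ be the set of tuples $(f_1,\dots,f_k)$ with $\sum_jf_j(z^j)\le\gamma k/2$ on $R$. Then
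$$\mu^k(R)\,\nu^k(F_R)\le e^{-\gamma k/(2L)}.$$
\end{proposition}

\begin{proof}
We may assume that both factors are positive. Draw $(x^1,\dots,x^k)$ from $\mu^k$ conditioned on $R$. Independently, draw $(f_1,\dots,f_k)$ from $\nu^k$ conditioned on $F_R$. For $0\le j\le k$ let
$$V_j=\sup\Big\{\sum_{i\le j}f_i(z^i):\ (z^1,\dots,z^j,x^{j+1},\dots,x^k)\in R\Big\}.$$
These values are finite, $V_0=0$, and $V_k\le\gamma k/2$.

Fix $j\ge1$, and condition on $f_1,\dots,f_{j-1}$ and $x^{j+1},\dots,x^k$. The set
$$K=\Big\{\Big(z^j,\ \sum_{i<j}f_i(z^i)\Big):\ (z^1,\dots,z^j,x^{j+1},\dots,x^k)\in R\Big\}$$
is now fixed. It is nonempty and bounded. It is an affine image of a slice of $R$, so its size is at most $m$. Its penalty $h$ satisfies
$$V_{j-1}=h(x^j),\qquad V_j=h^*(f_j).$$
By independence, the conditional law of $x^j$ is its law $\mu_j$ given $x^{j+1},\dots,x^k$ alone. Likewise, the conditional law of $f_j$ is its law $\nu_j$ given $f_1,\dots,f_{j-1}$ alone. Applying \eqref{eq:hard} and averaging gives
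$$\E V_j-\E V_{j-1}\ge\gamma-L\big(\E\,\KL(\mu_j\|\mu)+\E\,\KL(\nu_j\|\nu)\big).$$
By the chain rule, $\sum_j\E\,\KL(\mu_j\|\mu)=-\ln\mu^k(R)$ and $\sum_j\E\,\KL(\nu_j\|\nu)=-\ln\nu^k(F_R)$. Summing over $j$ yields $\gamma k/2\ge\gamma k+L\ln\big(\mu^k(R)\nu^k(F_R)\big)$, as required.
\end{proof}

\begin{proposition}\label{prop:trees}
Let $(\mu,\nu)$ be $(\gamma,L)$-hard for size $m$, and fix an $(m,p)$-formulation of $X^k$ with $p\ge1$. With probability at least $1-e^{-\gamma k/(4L)}$ over $(f_1,\dots,f_k)\sim\nu^k$, every tree that proves $\sum_jf_j(z^j)\le\gamma k/2$ has at least $2^{\gamma k/(8L\ln(4p))}$ leaves.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:boxes} to $\mu^k$ with $r=\lfloor\gamma k/(8L\ln(4p))\rfloor$. For a set $A$ on the list, let $B_A$ be the smallest box containing $y(A)$, and put $R_A=R(B_A)$. Since $A\subseteq R_A$, Proposition~\ref{prop:product} gives
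$$\nu^k(F_{R_A})\le(4p)^re^{-\gamma k/(2L)}.$$

Suppose that a tree with fewer than $2^{r+1}$ leaves proves the inequality for a given tuple. Some leaf $B$ contains $y(A)$ for a set $A$ on the list. Then $B_A\subseteq B$, so $R_A\subseteq R(B)$, and the tuple belongs to $F_{R_A}$. By a union bound over the list, such tuples have probability at most $(4p)^{2r}e^{-\gamma k/(2L)}\le e^{-\gamma k/(4L)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:ratio}}\label{sec:general}

\subsection{Proof of Theorem~\ref{thm:main}.}

\begin{lemma}\label{lem:minimax}
For a suitable absolute constant $C$, if statement (a) of Theorem~\ref{thm:main} fails, then some pair $(\mu,\nu)$ of distributions on $X$ and $F$ is $(\eps/4,\,4/\eps)$-hard for size $m$.
\end{lemma}

\begin{proof}
Put $m'=m+4d+1$. Call a penalty \emph{regular} if it has size at most $m'$, satisfies $|h|\le1$ on $[0,1]^d$, and satisfies $0\le h^*\le2$ on $F$.

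\emph{Reduction to regular penalties.} Let $h$ have size at most $m$. After adding a constant we may assume $\sup h=1$. For $z\in[0,1]^d$ define
$$\hat h(z)=\sup_{z'}\big(h(z')-2\|z-z'\|_\infty\big).$$
This is the penalty of the set
$$\{(z,t-2s):\ (z',t)\in K,\ z\in[0,1]^d,\ \|z-z'\|_\infty\le s\le1\},$$
which has size at most $m'$. We have $\hat h\ge h$ and $|\hat h|\le1$ on the cube. The linear part of each $f\in F$ has $\ell_1$-norm at most $2$, so $f(z)-2\|z-z'\|_\infty\le f(z')$. Hence $\hat h^*(f)=h^*(f)\in[0,2]$. Thus $\hat h$ is regular, and \eqref{eq:hard} for $\hat h$ implies \eqref{eq:hard} for $h$.

\emph{Choice of $\mu$ and $\nu$.} The set $F$ lies in the unit ball of the $(d+1)$-dimensional space of affine functions, with the supremum norm on the cube. So it has an $\eps/8$-net $F_0\subseteq F$ with $|F_0|\le(1+16/\eps)^{d+1}$. To each regular penalty associate the vector
$$\big(h^*(f)-h(x)\big)_{(x,f)\in X\times F_0},$$
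whose entries lie in $[-1,3]$. We claim that no convex combination of these vectors has all entries below $\eps/2$.

Suppose that one does. Sample $q$ penalties from it independently. By Hoeffding's inequality, a given entry of the average vector is at least $3\eps/4$ with probability at most $e^{-q\eps^2/128}$. Since $\ln(|X||F_0|)=O(d/\eps)$, there are $q=O(d/\eps^3)$ regular penalties $h_1,\dots,h_q$ with
$$\frac1q\sum_ih_i^*(f)-\frac1q\sum_ih_i(x)<\frac{3\eps}4\qquad\text{for all }x\in X,\ f\in F_0 .$$
Let $K_i$ be the set defining $h_i$, put $\theta=\min_{x\in X}\frac1q\sum_ih_i(x)-\frac\eps8$, and let
$$R=\Big\{z:\ \exists\,t_1,\dots,t_q\text{ with }(z,t_i)\in K_i\text{ for all }i\text{ and }\frac1q\sum_it_i\ge\theta\Big\}.$$
Then $X\subseteq R\subseteq[0,1]^d$, and $R$ has size at most $qm'+1=O(d(m+d)/\eps^3)$. For $z\in R$ and $f\in F_0$, averaging the inequalities $t_i+f(z)\le h_i^*(f)$ gives
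$$f(z)\le\frac1q\sum_ih_i^*(f)-\theta<\frac{7\eps}8 .$$
Hence $f\le\eps$ on $R$ for all $f\in F$. This is statement (a), a contradiction.

The convex hull of the vectors is therefore disjoint from the open convex set of vectors with all entries below $\eps/2$. A separating hyperplane has a nonnegative normal, which we scale to a distribution on $X\times F_0$. Its marginals $\mu$ and $\nu$ satisfy
$$\E_\nu h^*-\E_\mu h\ge\eps/2\qquad\text{for every regular }h.$$

\emph{Changing the distributions.} A regular $h$ takes values in an interval of length $2$. By Pinsker's inequality,
$$|\E_{\mu'}h-\E_\mu h|\le\sqrt{2\,\KL(\mu'\|\mu)}\le\frac\eps8+\frac4\eps\,\KL(\mu'\|\mu).$$
The same bound holds for $h^*$, $\nu'$ and $\nu$. This gives \eqref{eq:hard} with $\gamma=\eps/4$ and $L=4/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (a) fails, apply Proposition~\ref{prop:trees} to the pair from Lemma~\ref{lem:minimax}. Since $\gamma/2=\eps/8$ and $\gamma/L=\eps^2/16$, the conclusion is (b).
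\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}.}

\begin{proof}
Let $X\subseteq\{0,1\}^d$ have order $n$, and put $\eps=\eta/(2\alpha d)$. Let $F$ consist of the functions
$$f_c(z)=c^\top z/\alpha-\OPT(c)\quad\text{(maximization)},\qquad f_c(z)=\OPT(c)/\alpha-c^\top z\quad\text{(minimization)},$$
for $c\ge0$ with $\|c\|_1=1$. They satisfy $|f_c|\le1$ on the cube.

For large $k$, the hypothesis and Observation~\ref{obs:restrict} give a formulation of $X^k$ with $m,p\le(nk)^{O(1)}$. An objective on $X^k$ extends by zeros to the member of order $nk$, and its optimum is the sum of the optima of the copies. So for all $f_1,\dots,f_k\in F$, some tree with at most $2^{(nk)^{1-\delta}}$ leaves proves $\sum_jf_j(z^j)\le0$. Choose $k=(n/\eps)^{O(1)}$ large enough that
$$(nk)^{1-\delta}<\frac{\eps^2k}{128\ln(4p)} .$$
Then (b) fails for this value of $m$. Hence there is a relaxation $R$ of size $(n/\eta)^{O(1)}$ on which every $f_c$ is at most $\eps$. It remains to turn this additive error into a ratio.

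For maximization, add the equation $z_i=0$ for each coordinate that vanishes on $X$. It then suffices to consider $c$ supported on the other coordinates, with $\|c\|_1=1$. Such a $c$ has $\OPT(c)\ge\|c\|_\infty\ge1/d$. So on $R$ we have $c^\top z\le\alpha(\OPT(c)+\eps)\le(1+\eta)\alpha\,\OPT(c)$.

For minimization, the case $\OPT(c)=0$ is trivial, so scale $c$ to have $\OPT(c)=1$. Put $c'_i=\min\{c_i,1\}$. Every solution still costs at least $1$ under $c'$, so $\OPT(c')=1$, and $\|c'\|_1\le d$. On $R$ we obtain
\[c^\top z\ \ge\ c'^\top z\ \ge\ \frac1\alpha-\eps d\ =\ \frac{1-\eta/2}{\alpha}\ \ge\ \frac1{(1+\eta)\alpha}.\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:matching} and Corollary~\ref{cor:tsp}}\label{sec:matching}

In this section $N$ is even, and a vertex set of $K_N$ is \emph{balanced} if it has $N/2$ elements. Balanced sets are odd when $N\equiv2\pmod4$. Let $\mu$ be uniform on perfect matchings and $\nu$ uniform on balanced sets. We identify $U$ with $f_U$.

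We show that $(\mu,\nu)$ is hard with constants $\gamma$ and $L$ that do not depend on $N$. The first of two lemmas supplies the gain $\gamma$. The second controls the tails of $h$ and $h^*$.

\subsection{Two lemmas on matchings and balanced sets}

Say that $R$ \emph{violates} $U$ if $f_U(z)>\frac12$ for some $z\in R$.

\begin{lemma}\label{lem:advantage}
There is $c_1>0$ such that for all large $N\equiv2\pmod 4$, every $R\subseteq[0,1]^{E(K_N)}$ of size at most $2^{c_1N}$ satisfies
$$\mu(R)\le\nu\{U:R\text{ violates }U\}+1/N .$$
\end{lemma}

\begin{proof}
Write $a=\mu(R)$ and $b=\nu\{U:R\text{ violates }U\}$, and suppose that $a>b+1/N$. Let $R_1,\dots,R_q$ be the images of $R$ under $q=N^4$ independent random permutations of the vertices. A fixed perfect matching lies in $R_i$ with probability $a$. A fixed balanced set is violated by $R_i$ with probability $b$. Put $\tau=q(a+b)/2$. By Hoeffding's inequality and a union bound over at most $2N^N$ events, we can fix the permutations so that every perfect matching lies in more than $\tau$ of the $R_i$, and every balanced set is violated by fewer than $\tau$ of them.

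The function ``more than $\tau$ of the $q$ inputs are true'' has a formula with $q^{O(1)}$ binary AND and OR gates~\cite{Val}. Evaluate it on $R_1,\dots,R_q$, reading AND as intersection and OR as the convex hull of the union. Call the result $R^*$.

A point lying in both arguments of an AND, or in one argument of an OR, lies in the output. So $R^*$ contains all perfect matchings. The output of an AND violates $U$ only if both arguments do, and the output of an OR only if at least one does. So $R^*$ violates no balanced set.

Let $d=\binom N2$. The convex hull of the union of two subsets of $[0,1]^d$ with sizes $m_1,m_2$ has size at most $m_1+m_2+4d$, by the usual disjunctive formulation. Indeed, write $z=z^1+z^2$ with $\lambda_1+\lambda_2=1$ and $0\le z^i\le\lambda_i\mathbf 1$, and impose on $z^i$ the $i$-th system with its constant terms multiplied by $\lambda_i$. Hence $R^*$ has size at most $N^{O(1)}2^{c_1N}$.

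Finally, choose a set $V'$ of $N/2-1$ vertices and a perfect matching $M_0$ of the other $N/2+1$ vertices. In $R^*$, fix the edges of $M_0$ to $1$ and all other edges outside $E[V']$ to $0$. The resulting set contains all perfect matchings of $V'$. Each odd $U'\subseteq V'$ extends to a balanced set $U$ by adding both ends of some edges of $M_0$, and then $f_U=f_{U'}$ on this set. For $c_1=c_0/4$ and large $N$, this contradicts Fact~\ref{fact:matching}.
\end{proof}

A random matching crosses a random balanced set about $N/4$ times. The next lemma shows that dense families always contain a pair with far fewer crossings.

\begin{lemma}\label{lem:pair}
There is a constant $C_0$ such that the following holds for all even $N$. For any nonempty families $\cM$ of perfect matchings and $\cU$ of balanced sets, some $M\in\cM$ and $U\in\cU$ satisfy
$$|M\cap\partial U|\le C_0\Big(1+\ln\frac1{\mu(\cM)\nu(\cU)}\Big).$$
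\end{lemma}

\begin{proof}
For a pair of families, let $t=-\ln(\mu(\cM)\nu(\cU))\ge0$, and let $\kappa$ be the least value of $|M\cap\partial U|$. We remove four vertices at a time.

\emph{One step.} Suppose that $N\ge8$ and $s:=t+\ln N\le N$. We find nonempty families on $N-4$ vertices whose parameters $t',\kappa'$ satisfy
\begin{equation}\label{eq:step}
\kappa\le\kappa'+4b,\qquad t'\le t+C_1s^2/N^2-b\ln2
\end{equation}
for some $b\in\{0,1\}$, where $C_1$ is an absolute constant.

Let $Z=(v_1,v_2,v_3,v_4)$ be a uniformly random tuple of distinct vertices. Form $\cM_Z$ by taking the members of $\cM$ that contain $v_1v_2$ and $v_3v_4$ and deleting these two edges. Write its density among the perfect matchings of the remaining vertices as $P_Z\,\mu(\cM)$. By symmetry, $\E P_Z=1$.

Say that $U$ \emph{splits} $Z$ if $U\cap Z$ is $\{v_1,v_2\}$ or $\{v_3,v_4\}$. Put
$$Q_Z=\frac{\Pr_{U\in\cU}[U\text{ splits }Z]}{\Pr_{U\sim\nu}[U\text{ splits }Z]} .$$
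Every balanced set splits the same number of tuples, so $\E Q_Z=1$. There are two ways to pair $\cM_Z$ with a family of balanced sets on the remaining vertices.
\begin{itemize}
\item Option $b=0$: choose the more frequent of the two splitting patterns, and take $U\setminus Z$ for all $U\in\cU$ with that pattern. The density is at least $Q_Z\,\nu(\cU)$, and $\kappa\le\kappa'$.
\item Option $b=1$: take all balanced sets that differ from some $U\setminus Z$, $U\in\cU$, in at most two vertices. Starting from $U\sim\nu$, we can balance $U\setminus Z$ by adding or deleting at most two random vertices, and the result is uniform. So the density is at least $\nu(\cU)$. The two deleted edges and the two changed vertices give $\kappa\le\kappa'+4$.
\end{itemize}

We next bound the variance of $Q_Z$. Let $\sigma_v=1$ for $v\in U$ and $\sigma_v=-1$ otherwise, and put $\beta_J=\E_{U\in\cU}\prod_{v\in J}\sigma_v$. As a subset of $\{-1,1\}^N$, the family $\cU$ has density $\rho\ge e^{-t}/(N+1)$. The level-$j$ inequality~\cite[Section 9.5]{OD} states that
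$$\sum_{|J|=j}\beta_J^2\le\Big(\frac{2e}j\ln\frac1\rho\Big)^j\qquad\text{if }j\le2\ln\frac1\rho .$$
If $j>2\ln(1/\rho)$, Parseval's identity bounds the sum by $1/\rho\le e^{j/2}$. For $j\in\{2,4\}$, the average of $\beta_J^2$ over $|J|=j$ is therefore $O((s/N)^j)$, which is $O(s^2/N^2)$.

The indicator that $U$ splits $Z$ is
$$\tfrac18(1+\sigma_{v_1}\sigma_{v_2})(1+\sigma_{v_3}\sigma_{v_4})(1-\sigma_{v_1}\sigma_{v_3}).$$
So $8\Pr_{U\in\cU}[U\text{ splits }Z]-1$ is a signed sum of seven terms $\beta_J$, one for each pair in $Z$ and one for $Z$ itself. Its mean square is $O(s^2/N^2)$. Also,
$$8\Pr_{U\sim\nu}[U\text{ splits }Z]=\frac{N(N-2)}{(N-1)(N-3)}\ge1 .$$
Hence $2\Var(Q_Z)\le C_1s^2/N^2$ for an absolute constant $C_1$.

For all $Q\ge0$ we have $1/\max\{Q,\frac12\}\le1-(Q-1)+2(Q-1)^2$. It follows that
$$\E\big[1/\max\{Q_Z,\tfrac12\}\big]\le1+2\Var(Q_Z)\le e^{C_1s^2/N^2}.$$
Since $\E P_Z=1$, some $Z$ satisfies $P_Z\max\{Q_Z,\frac12\}\ge e^{-C_1s^2/N^2}$. For this $Z$, take $b=0$ if $Q_Z\ge\frac12$, and $b=1$ otherwise. This proves \eqref{eq:step}.

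\emph{Iteration.} Let $t_0$ be the initial value of $t$, and put $T=2(t_0+1)$. Repeat the step while the current number of vertices is at least $C_2T$, where $C_2\ge8$ is a large constant. As long as $t\le T$, the step applies, and the error terms in \eqref{eq:step} sum to at most
$$\sum_{N\ge C_2T}\frac{2C_1(T^2+\ln^2N)}{N^2}\ \le\ \frac{4C_1T}{C_2}+2C_1\sum_{N\ge C_2}\frac{\ln^2N}{N^2}\ \le\ \frac T2 .$$
By induction, $t\le t_0+T/2\le T$ throughout. Since $t$ is never negative, at most $T/\ln2$ steps have $b=1$. At the end fewer than $C_2T$ vertices remain, so any pair has at most $C_2T/2$ crossings. The original families therefore have $\kappa\le C_2T/2+4T/\ln2=O(t_0+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matching}.}

\begin{proposition}\label{prop:matchinghard}
There is an absolute constant $L$ such that, for all large $N\equiv2\pmod4$, the pair $(\mu,\nu)$ is $(\frac18,L)$-hard for every size $m\le2^{c_1N}-1$.
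\end{proposition}

\begin{proof}
Let $h$ be the penalty of a set $K$ of size at most $m$. List the perfect matchings in nonincreasing order of $h$, and assign them consecutive subintervals of $(0,1)$ of equal length. Let $H(u)$ be the value of $h$ on the subinterval containing $u$. Define $A(v)$ in the same way from the values $h^*(f_U)$, listed in nondecreasing order. Then
$$\mu\{M:h(M)\ge H(u)\}\ge u,\qquad\nu\{U:h^*(f_U)\le A(v)\}\ge v .$$

\emph{The gain.} We claim that
\begin{equation}\label{eq:gain}
A(v)\ge H(u)+\tfrac12\qquad\text{whenever }u+v>1+1/N .
\end{equation}
Otherwise $\theta=A(v)-\frac12$ is less than $H(u)$. The set $R=\{z:\exists\,t\ge\theta\text{ with }(z,t)\in K\}$ has size at most $m+1$, and $\mu(R)\ge u$. If $h^*(f_U)\le A(v)$, then $f_U\le A(v)-\theta=\frac12$ on $R$. So $R$ violates at most a fraction $1-v$ of the balanced sets. This contradicts Lemma~\ref{lem:advantage}.

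\emph{The tails.} Put $w(u)=C_0(\frac12+\ln\frac1u)$, a positive decreasing function. For all $M$ and $U$,
$$h^*(f_U)\ge h(M)+f_U(M)\ge h(M)-|M\cap\partial U| .$$
Applying Lemma~\ref{lem:pair} to the two level sets above gives $H(u)-w(u)\le A(v)+w(v)$ for all $u,v$. Add a constant to $h$ so that $\inf_v(A(v)+w(v))=0$. Then $H\le w$ and $A\ge-w$. Define
$$\tilde H(u)=\max\{H(u),\,-w(1-u)-1\},\qquad\tilde A(v)=\min\{A(v),\,w(1-v)+1\}.$$
We have $\tilde H\ge H$ and $\tilde A\le A$. Both functions are bounded in absolute value by $W(u):=w(u)+w(1-u)+1$, which is integrable and does not depend on $N$ or $h$.

Inequality \eqref{eq:gain} also holds for $\tilde A$ and $\tilde H$. Indeed, if $u+v>1$, then $A(v)\ge-w(v)\ge-w(1-u)$ and $H(u)\le w(u)\le w(1-v)$. So $\tilde A(v)-\tilde H(u)\ge1$ whenever either truncation is active. Pairing each $u\in(2/N,1)$ with $v=1-u+2/N$ gives, for large $N$,
\begin{equation}\label{eq:means}
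\int_0^1\tilde A-\int_0^1\tilde H\ \ge\ \frac12\Big(1-\frac2N\Big)-2\int_0^{2/N}W\ \ge\ \frac14 .
\end{equation}

\emph{Changing the distributions.} The integral $\int_0^1W^2e^{\lambda W}$ is finite for $\lambda<1/C_0$. So we can fix an absolute constant $\lambda>0$ with $\frac\lambda2\int_0^1W^2e^{\lambda W}\le\frac1{16}$. Let $|g|\le W$, and let $\varphi$ be a bounded probability density on $(0,1)$. The Gibbs variational inequality and the bound $e^a\le1+a+\frac12a^2e^{|a|}$ give
\begin{equation}\label{eq:gibbs}
\int\varphi g\ \le\ \frac1\lambda\int\varphi\ln\varphi+\frac1\lambda\ln\int e^{\lambda g}\ \le\ \frac1\lambda\int\varphi\ln\varphi+\int g+\frac1{16}.
\end{equation}
A distribution $\mu'$ corresponds to a density $\varphi$ that is constant on each subinterval, with $\int\varphi\ln\varphi=\KL(\mu'\|\mu)$ and $\E_{\mu'}h\le\int\varphi\tilde H$. Apply \eqref{eq:gibbs} with $g=\tilde H$, and treat $\nu'$ in the same way with $g=-\tilde A$. Together with \eqref{eq:means}, this yields
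$$\E_{\nu'}h^*-\E_{\mu'}h\ \ge\ \frac18-\frac1\lambda\big(\KL(\mu'\|\mu)+\KL(\nu'\|\nu)\big).$$
So we may take $L=1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Choose $N=O(\log m)$ for which Proposition~\ref{prop:matchinghard} applies to size $m$. If $c$ is small enough, then $N\le n$, and $k=\lfloor n/N\rfloor\ge n/(2N)$.

Choose $k$ disjoint blocks of $N$ vertices and a perfect matching of the leftover vertices. Fix the edges of that matching to $1$, and all other edges not inside a block to $0$. By Observation~\ref{obs:restrict} we obtain an $(m,p)$-formulation of $X^k$, where $X$ is the set of perfect matchings of $K_N$. By Propositions~\ref{prop:trees} and~\ref{prop:matchinghard}, there are balanced sets $U_1,\dots,U_k$, one in each block, such that every tree proving $\sum_jf_{U_j}(z^j)\le k/16$ has at least $2^{k/(64L\ln(4p))}$ leaves.

Let $G$ be the union of the cliques on $U_1,\dots,U_k$. The optimum of $x(E(G))$ is $\OPT=k(N/2-1)/2\le kN/4$, and
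$$\sum_jf_{U_j}(z^j)=2\big(z(E(G))-\OPT\big).$$
So a tree that certifies ratio $1+1/(8N)$ proves the inequality above. Since $N=O(\log m)$, the theorem follows for small enough $c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tsp}.}

\begin{proof}
For matching we may assume $m,p\ge2$. The claim is trivial if $m>2^{cn}$, and otherwise it follows from Theorem~\ref{thm:matching}.

For Hamiltonian cycles we use the reduction of Yannakakis~\cite{Yan}. Name the vertices $a_i,b_i,r_i$ for $1\le i\le n$. Call an edge \emph{allowed} if it has the form $a_ia_j$, $b_ib_j$, $a_ir_i$ or $r_ib_i$. A Hamiltonian cycle of allowed edges contains every path $a_ir_ib_i$, so it induces a perfect matching on the $a_i$. Every perfect matching of the $a_i$ arises in this way. Setting the other edges to $0$ and projecting gives an $(m,p)$-formulation of the perfect matchings of $K_n$, by Observation~\ref{obs:restrict}.

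Given a graph $G$ on the $a_i$, put weight $1$ on its edges, weight $-n$ on edges that are not allowed, and weight $0$ elsewhere. A cycle has fewer than $n$ edges in $G$, so an optimal cycle uses only allowed edges. Its value is therefore the optimum of $x(E(G))$ over perfect matchings. A tree that solves this objective also solves the matching instance, and the bound for matching applies.
\end{proof}

\end{document}
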